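# MASS RESONANCES IN UNDERDAMPED LANGEVIN DYNAMICS FOR DISTRIBUTIONAL MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Underdamped Langevin descent–ascent can lose stability once the coupling between the players exceeds the friction $\gamma$. This threshold was derived for players of equal mass. We ask what happens when the masses differ, and show that at low friction the answer depends on the arithmetic of $\alpha=\sqrt{m_x/m_y}$. If $\alpha$ is badly approximable, the dynamics converge globally and exponentially in every smooth bounded game with coupling up to order $\sqrt\gamma$. If $\alpha$ is rational, the critical coupling remains of order $\gamma$. Thus making one player twice as heavy raises the order of the threshold, while making it four times as heavy does not. In dimension at least two, no mass ratio improves on $\sqrt\gamma$. In these dimensions, we also show that the critical exponent for uniform relaxation is $1-1/\ell_\alpha$, where $\ell_\alpha$ is the irrationality exponent of $\alpha$. The convergence proof adds a small-divisor corrector to the hypocoercive entropy.

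## 1 INTRODUCTION

Mean-field Langevin descent–ascent seeks the mixed equilibrium of an entropy-regularized game by letting each player sample against the current law of its opponent (Domingo-Enrich et al., 2020; Kim et al., 2024). In minimization, inertia with low friction accelerates Langevin dynamics (J. Lu, 2026; Monmarché, 2026). In games, it can destroy convergence. For a bilinear game with Gaussian references, Anonymous (2026) proved that the underdamped dynamics are exponentially stable exactly when $\tau\gamma_x\gamma_y>\|B\|_{\mathrm{op}}^2$. Here $\tau$ is the temperature, $\gamma_x,\gamma_y$ are the frictions, and $B$ is the coupling matrix. That work also constructed an unstable bounded game, and restored convergence through a double loop.

This model has a special feature. A Gaussian reference makes every particle a harmonic oscillator, and unit masses give both players the same frequency. Each player therefore drives the other exactly at resonance. The masses, however, are free parameters: they change neither the equilibrium strategies nor the cost of a force evaluation. This leads to our question:

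*Can a choice of masses overcome the friction–coupling threshold for all games at once, and which mass ratios do so?*

The bilinear game suggests that any mismatch is enough (Remark 1). This is misleading. In a nonlinear game, a distribution also oscillates at multiples of its particles' frequency, and a harmonic of one player can resonate with a different harmonic of the other. The answer consequently depends on how well the frequency ratio is approximated by fractions.

Our contributions are the following.

- We prove global exponential convergence of the single-loop dynamics, in relative entropy and Nikaido–Isoda error, under an explicit arithmetic condition (Thm. 1). For badly approximable ratios, it allows coupling of order $\sqrt\gamma$ instead of $\gamma$.
- We construct unstable games with coupling $O(\gamma)$ for every rational ratio, and with coupling $O(\sqrt\gamma)$ for every ratio in dimension at least two (Thm. 2). In these dimensions, this determines the order of the critical coupling whenever $m_x/m_y$ is rational (Cor. 1).
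- In the same dimensions, we determine the critical exponent for relaxation on the time scale $1/\gamma$ for every irrational ratio (Thm. 3).

## 2 Related work

**Mean-field Langevin dynamics for minimax optimization.** Overdamped descent–ascent is locally stable (Seo et al., 2026; Wang & Chizat, 2026), but can cycle (Mourrat & Pillaud-Vivien, 2026). It converges globally under strong convexity–concavity (Cai et al., 2025) or a large separation of time scales (Y. Lu, 2023). The closest work to ours is Anonymous (2026), whose dynamics we study with masses added. We do not separate time scales, since our mass ratio is a fixed number such as 2.

**Kinetic equations with non-symmetric interactions.** Bolley et al. (2010) proved convergence for weakly interacting Vlasov–Fokker–Planck equations by coupling. For a non-symmetric kernel in a harmonic trap, Monmarché (2023) obtains global convergence when its Hessian is bounded by $\min\{\gamma,\gamma^{-1}\}/8$. Gervais & Herda (2024) prove local stability with a large symmetric part and a small antisymmetric part. For games, Thm. 2(i) shows that no size condition that ignores the frequency ratio can go beyond order $\gamma$. To our knowledge, Thm. 1 is the first global guarantee for general interactions beyond that order.

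**Resonance and small divisors.** The destabilization of equal-frequency linear oscillators by circulatory forces is classical (Merkin, 1997). Coherent resonances of interacting particle distributions are also known in accelerator physics (Chao & Ruth, 1985). Our convergence proof combines the entropy–Fisher method of Villani (2009), the time weights of Hérau (2007), and one step of classical averaging. We sum the small divisors following an idea of Rüssmann (1975). The new step is a bound on the averaging corrector whose growth in phase space is slow enough for relative entropy to control it globally.

## 3 Notation and problem setting

### 3.1 Notation

The players have phase variables $z=(x,v)\in\mathbb R^{2d_x}$ and $z'=(y,w)\in\mathbb R^{2d_y}$. Their phase laws are $\mu,\nu$, with position marginals $\rho,\sigma$. We set $R=1+|z|$ and $R'=1+|z'|$. The standard Gaussian law on $\mathbb R^d$ is $\mathcal N_d$, and $\|a\|_{\mathbb Z}$ is the distance from $a$ to the nearest integer. For a matrix $S\succeq0$, let
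$$\mathrm{FI}_S(\mu\mid\pi)=\int\Big|S^{1/2}\nabla\log\frac{\mathrm d\mu}{\mathrm d\pi}\Big|^2\mathrm d\mu .$$
The class $C_b^\infty$ consists of the smooth functions that are bounded along with each derivative, and $\|K\|_{C^k}=\max_{|a|\le k}\|\partial^aK\|_\infty$.

### 3.2 Problem setting

For $K\in C_b^\infty(\mathbb R^{d_x}\times\mathbb R^{d_y})$, consider
$$\min_\rho\max_\sigma E(\rho,\sigma),\qquad E(\rho,\sigma)=\iint K\,\mathrm d\rho\,\mathrm d\sigma+\tau D_{\mathrm{KL}}(\rho\mid\mathcal N_{d_x})-\tau D_{\mathrm{KL}}(\sigma\mid\mathcal N_{d_y}).$$
This game has a unique equilibrium $(\rho^\star,\sigma^\star)$, in which each law is the Gibbs response to the other (Kim et al., 2024). The Nikaido–Isoda error is $\mathrm{NI}(\rho,\sigma)=\sup E(\rho,\cdot)-\inf E(\cdot,\sigma)$.

Give the players masses $m_x,m_y$ and a common friction $\gamma$. The minimizing player follows
$$\mathrm dX_t=V_t\,\mathrm dt,\qquad m_x\,\mathrm dV_t=-\Big(m_x\gamma V_t+\tau X_t+\int\nabla_xK(X_t,y)\,\sigma_t(\mathrm dy)\Big)\mathrm dt+\sqrt{2m_x\gamma\tau}\,\mathrm d\mathcal B^x_t,$$
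and the maximizing player follows the analogous equation for $-K$. Unit masses give Algorithm 1 of Anonymous (2026). By symmetry, assume $\alpha:=\sqrt{m_x/m_y}\ge1$.

We measure time in units of $\sqrt{m_x/\tau}$, each velocity in units of $\sqrt{\tau/m_i}$, and the payoff in units of $\tau$. Keeping the same letters, we obtain $\tau=1$ and
$$\begin{aligned}\mathrm dX_t&=V_t\,\mathrm dt,&\mathrm dV_t&=-\Big(X_t+\int\nabla_xK(X_t,y)\,\sigma_t(\mathrm dy)\Big)\mathrm dt-\gamma V_t\,\mathrm dt+\sqrt{2\gamma}\,\mathrm d\mathcal B_t^x,\\ \mathrm dY_t&=\alpha W_t\,\mathrm dt,&\mathrm dW_t&=-\alpha\Big(Y_t-\int\nabla_yK(x,Y_t)\,\rho_t(\mathrm dx)\Big)\mathrm dt-\gamma W_t\,\mathrm dt+\sqrt{2\gamma}\,\mathrm d\mathcal B_t^y.\end{aligned}\tag{1}$$
We study the underdamped range $0<\gamma\le1$ and call $\kappa=\|K\|_{C^5}$ the *coupling*. For every $\alpha$, the laws $\mu^\star=\rho^\star\otimes\mathcal N_{d_x}$ and $\nu^\star=\sigma^\star\otimes\mathcal N_{d_y}$ are stationary. Set
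$$H_t=D_{\mathrm{KL}}(\mu_t\mid\mu^\star)+D_{\mathrm{KL}}(\nu_t\mid\nu^\star).$$
Unless stated otherwise, constants $c,C>0$ depend only on $d_x,d_y$ and an upper bound on $\alpha$.

**Remark 1.** For the scalar bilinear payoff $Bxy$, the means of (1) have characteristic polynomial $(s^2+\gamma s+1)(s^2+\gamma s+\alpha^2)+\alpha^2B^2$. By the Routh–Hurwitz criterion, they are exponentially stable exactly when
$$4\alpha^2B^2<(\alpha^2-1)^2+2\gamma^2(1+\alpha^2).$$
At $\alpha=1$ this is the known threshold $|B|<\gamma$. For $\alpha\neq1$, the threshold stays positive as $\gamma\to0$. Thm. 2 shows that bounded nonlinear games behave differently.

## 4 Convergence with unequal masses

We measure the distance from resonance by
$$\Lambda=\Lambda(\alpha,\gamma):=\min_{q\in\mathbb N,\ q\ge1}\sqrt{q\gamma\,\big(q\gamma+\|q\alpha\|_{\mathbb Z}\big)}.\tag{2}$$
Dirichlet's theorem provides $q\le\gamma^{-1/2}$ with $\|q\alpha\|_{\mathbb Z}\le\gamma^{1/2}$. Hence
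$$\gamma\le\Lambda\le\sqrt{2\gamma}.\tag{3}$$
Equal masses give $\Lambda=\gamma$. At the other extreme, $\Lambda\asymp\sqrt\gamma$ when $\alpha$ is *badly approximable*, meaning that $\inf_q q\|q\alpha\|_{\mathbb Z}>0$.

For a function $f(z,z')$, write
$$\langle f\rangle_t=\iint f\,\mathrm d(\mu_t-\mu^\star)\,\mathrm d(\nu_t-\nu^\star).$$
The interaction enters the entropy balance through the power
$$P(z,z')=\alpha\,w\cdot\nabla_yK(x,y)-v\cdot\nabla_xK(x,y).$$
Call initial laws *regular* if their densities relative to $\mu^\star,\nu^\star$ are smooth, positive, and constant outside a compact set. The following lemma is proved in Sec. A.2.

**Lemma 1 (Entropy–Fisher inequality).** *Let $\kappa\le1$. For regular initial laws, there is a modified entropy $\mathcal E_t\ge H_t$, with $\mathcal E_0=H_0$, such that*
$$\frac{\mathrm d}{\mathrm dt}\mathcal E_t\le-c_0\gamma\,\mathbf 1_{\{t>1\}}\,\mathcal E_t+\langle P\rangle_t+C\gamma\kappa^2H_t.\tag{4}$$

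The direct estimate $|\langle P\rangle_t|\le C\kappa H_t$ would require $\kappa\lesssim\gamma$. Away from resonance, however, the power oscillates and the work nearly cancels over time. To use this, let $\Phi_t$ be the free rotation generated by
$$\mathcal T=v\cdot\nabla_x-x\cdot\nabla_v+\alpha\,(w\cdot\nabla_y-y\cdot\nabla_w).$$
Define the discounted future work $\chi$, which satisfies a transport equation:
$$\chi=\int_0^\infty e^{-\Lambda t}\,P\circ\Phi_t\,\mathrm dt,\qquad\mathcal T\chi+P=\Lambda\chi.\tag{5}$$

**Lemma 2 (Growth of the corrector).** *Let $R_{\min}=\min\{R,R'\}$. For every derivative in $(z,z')$ of order $|a|\le2$,*
$$|\partial^a\chi|\le C\kappa\,\min\Big\{\frac{R_{\min}}{\Lambda},\ \frac{\gamma R_{\min}^2}{\Lambda^2}\Big\}.\tag{6}$$

The proof is given in Sec. A.3. Since $R_{\min}^2\le RR'$, the corrector grows at most linearly in each player's variables, which is the growth that relative entropy controls. This makes $\mathcal E_t+\langle\chi\rangle_t$ a global Lyapunov function for $t>1$.

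**Theorem 1.** *There are $c,C>0$ such that, if $\gamma\in(0,1]$ and $\kappa\le c\,\Lambda(\alpha,\gamma)$, every solution of (1) with $H_0<\infty$ satisfies*
$$\tfrac12\,\mathrm{NI}(\rho_t,\sigma_t)\le H_t\le Ce^{-c\gamma t}H_0,\qquad t\ge0.\tag{7}$$

The proof is given in Sec. A.4.

**Remark 2.** The rate in (7) has the optimal order. Even for $K=0$, the means decay only like $e^{-\gamma t/2}$.

## 5 Instability and sharpness

### 5.1 Two resonance mechanisms

We call the equilibrium *unstable* if there is $r_0>0$ such that solutions with arbitrarily small $H_0$ reach $H_T\ge r_0$ at some time $T$.

**Theorem 2.** *Fix $\alpha\ge1$. There is $C_\alpha$ such that the following hold for all sufficiently small $\gamma$.*

*(i) If $\alpha$ is rational, some $K\in C_b^\infty$ with $\kappa\le C_\alpha\gamma$ has an unstable equilibrium.*

*(ii) If $d_x,d_y\ge2$, some $K\in C_b^\infty$ with $\kappa\le C_\alpha\sqrt\gamma$ has an unstable equilibrium.*

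The proof is deferred to Sec. B. For $\alpha=p/q$, the game in (i) couples the $p$th harmonic of one player to the $q$th harmonic of the other. The game in (ii) splits two coordinate frequencies of each player by $\sqrt\gamma$. The two beats then have the same frequency whatever the masses, and the game couples them.

Define the *critical coupling* $\kappa_c(\alpha,\gamma)$ as the supremum of those $k$ for which every game with $\kappa\le k$ is globally exponentially stable. By this we mean that $H_t\le Ae^{-\lambda t}H_0$ for all solutions, where $A,\lambda>0$ may depend on $K$, $\alpha$ and $\gamma$.

**Corollary 1 (Critical coupling).** *Let $d_x,d_y\ge2$ and fix $\alpha$. As $\gamma\to0$:*

*(i) $\kappa_c\asymp\gamma$ if $\alpha$ is rational, and $\kappa_c/\gamma\to\infty$ otherwise.*

*(ii) $\kappa_c\asymp\sqrt\gamma$ if $\alpha$ is badly approximable.*

*(iii) $\kappa_c=\gamma^{1/2+o(1)}$ for almost every $\alpha$.*

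*In particular, if $m_x/m_y$ is rational, then*
$$\kappa_c\asymp\begin{cases}\gamma,&\text{if }m_x/m_y\text{ is the square of a rational number},\\ \sqrt\gamma,&\text{otherwise}.\end{cases}$$

### 5.2 The irrationality exponent

For irrational $\alpha$, the irrationality exponent $\ell_\alpha\in[2,\infty]$ is the supremum of those $\ell$ for which $\|q\alpha\|_{\mathbb Z}\le q^{1-\ell}$ has infinitely many solutions $q$.

Call $a>0$ *admissible* if there are $A,\lambda,\gamma_0>0$ such that $H_t\le Ae^{-\lambda\gamma t}H_0$ for all $\gamma\le\gamma_0$, all games with $\kappa\le\gamma^a$, and all solutions.

**Theorem 3.** *Let $d_x,d_y\ge2$ and let $\alpha$ be irrational. Every $a>1-1/\ell_\alpha$ is admissible, and no $a<1-1/\ell_\alpha$ is admissible.*

The obstruction lies far from equilibrium. A good approximation $p/q$ lets two clouds on large circular orbits lock together like gears. Each then supplies the energy that the other loses to friction. Cor. 1 and Thm. 3 are proved in Sec. C.

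## 6 Conclusion

At low friction, the linear friction–coupling threshold is caused by a resonance between the players. A badly approximable frequency ratio raises the threshold to order $\sqrt\gamma$ without an inner loop, and this is optimal in dimension at least two.

Our results concern weak coupling, equal frictions, and payoffs that are affine in each law. The constants depend on the dimension. We do not know whether $\sqrt\gamma$ is optimal in dimension one. Also, the obstruction in Thm. 3 is a long transient, so it does not determine $\kappa_c$ itself on the null set where $\ell_\alpha>2$.

## CONTENTS OF THE APPENDIX

- Sec. A proves the convergence theorem and its two lemmas.
- Sec. B gives an instability criterion and constructs the two unstable games.
- Sec. C proves Cor. 1 and Thm. 3.

## A PROOFS FOR THE CONVERGENCE THEOREM

### A.1 Preliminary estimates

Assume $\kappa\le1$, and define
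$$U_x=\int K(\cdot,y)\,\sigma^\star(\mathrm dy),\qquad\phi_t^x=\int K(\cdot,y)\,(\sigma_t-\sigma^\star)(\mathrm dy).$$
Define $U_y,\phi_t^y$ in the same way from $-K$, $\rho^\star$ and $\rho_t$. We state estimates for the $x$-player; those for the $y$-player are identical.

The law $\mu^\star\propto e^{-U_x}\mathcal N_{2d_x}$ has density in $[e^{-2},e^2]$ relative to $\mathcal N_{2d_x}$. It therefore satisfies a log-Sobolev inequality with a universal constant (Holley & Stroock, 1987).

The weighted Pinsker inequality (Bolley & Villani, 2005) states that, for $\varphi\ge0$,
$$\int\varphi\,\mathrm d|\mu-\pi|\le\sqrt2\,\Big(1+\log\int e^{\varphi^2}\mathrm d\pi\Big)^{1/2}D_{\mathrm{KL}}(\mu\mid\pi)^{1/2}.$$
Taking $\varphi=R/2$ gives
$$\int R\,\mathrm d|\mu_t-\mu^\star|\le C\sqrt{H_t},\qquad|\langle f\rangle_t|\le C\,\Big\|\frac f{RR'}\Big\|_\infty H_t.\tag{8}$$
Pinsker's inequality gives $\|\phi_t^x\|_{C^2}^2\le C\kappa^2\min\{1,H_t\}$. Together with the entropy variational inequality applied to $R^2/4$, this yields
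$$\int R^2\,\mathrm d\mu_t\le C(1+H_t),\qquad\|\phi_t^x\|_{C^2}^2\int R^2\,\mathrm d\mu_t\le C\kappa^2H_t.\tag{9}$$

### A.2 Proof of Lemma 1

*Proof.* We treat both players in the variables $(x,v)$, with frequency $\omega\in\{1,\alpha\}$ and potential $\Psi_t=|x|^2/2+U+\phi_t$. Put
$$\mathcal D=\partial_t+\omega v\cdot\nabla_x-\omega\nabla\Psi_t\cdot\nabla_v,\qquad\mathcal O_v=\Delta_v-v\cdot\nabla_v.$$
The density $h_t=\mathrm d\mu_t/\mathrm d\mu^\star$ solves
$$\mathcal Dh=\gamma\mathcal O_vh-\omega(v\cdot\nabla\phi_t)\,h.$$
The diffusion in its Feynman–Kac representation has additive noise and a drift with bounded derivatives of every positive order. The zeroth-order coefficient and its derivatives grow at most linearly. For regular data and $t\le T$, the representation therefore gives $h_t\ge e^{-C_TR}$ and $|\partial^ah_t|\le C_{T,a}e^{C_TR}$, with constants depending on the data. Since $\mu^\star$ has Gaussian tails, these bounds justify the differentiations and integrations by parts below.

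Let $u=\log h$ and $G=(G_x,G_v)=\nabla u$. For a test function $F$,
$$\frac{\mathrm d}{\mathrm dt}\int F\,\mathrm d\mu_t=\int(\mathcal DF+\gamma\mathcal O_vF)\,\mathrm d\mu_t,\qquad\int\mathcal O_vF\,\mathrm d\mu_t=-\int G_v\cdot\nabla_vF\,\mathrm d\mu_t.\tag{10}$$
We have $\mathcal Du=\gamma(\mathcal O_vu+|G_v|^2)-\omega v\cdot\nabla\phi_t$. Taking $F=u$ gives
$$\frac{\mathrm d}{\mathrm dt}D_{\mathrm{KL}}(\mu_t\mid\mu^\star)=-\gamma\int|G_v|^2\,\mathrm d\mu_t-\omega\int v\cdot\nabla\phi_t\,\mathrm d\mu_t.\tag{11}$$
The last integrand has mean zero under $\mu^\star$. Hence the last terms of the two players sum to $\langle P\rangle_t$.

Differentiating the equation for $u$ gives $\mathcal DG=\gamma(\mathcal O_vG+2G_v\cdot\nabla_vG)+JG+e$, where
$$JG=\big(\omega\nabla^2\Psi_t\,G_v,\ -\omega G_x-\gamma G_v\big),\qquad e=-\omega\big(\nabla^2\phi_t\,v,\ \nabla\phi_t\big).$$
Set $\bar t=\min\{t,1\}$ and
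$$S_t=\begin{pmatrix}\bar t^{\,3}/3&\bar t^{\,2}\\ \bar t^{\,2}&4\bar t\end{pmatrix}\otimes I\succeq0.$$
Apply (10) to $F=G^\top S_tG$. The diffusion terms sum to $-2\gamma\sum_j\int(\partial_{v_j}G)^\top S_t\,\partial_{v_j}G\,\mathrm d\mu_t\le0$. Thus
$$\frac{\mathrm d}{\mathrm dt}\mathrm{FI}_{S_t}(\mu_t\mid\mu^\star)\le\int\big[G^\top\dot S_tG+2(S_tG)\cdot(JG+e)\big]\,\mathrm d\mu_t.$$
The coefficient of $|G_x|^2$ in the bracket is at most $(1-2\omega)\bar t^{\,2}\le-\bar t^{\,2}$. Since $\|\nabla^2\Psi_t\|_{\mathrm{op}}\le C$ and $\gamma\le1$, the bracket is at most
$$-\bar t^{\,2}|G_x|^2+C(\bar t\,|G_x|+|G_v|)(|G_v|+|e|)\le-\tfrac12\bar t^{\,2}|G_x|^2+C_1|G_v|^2+C_1|e|^2,$$
for some $C_1\ge1$. By (9), $\int|e|^2\,\mathrm d\mu_t\le C\kappa^2H_t$.

Take $\eta=1/(2C_1)$ and define
$$\mathcal E_t=H_t+\eta\gamma\big[\mathrm{FI}_{S_t}(\mu_t\mid\mu^\star)+\mathrm{FI}_{S_t}(\nu_t\mid\nu^\star)\big].$$
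By (11), each player contributes a dissipation of at least $\frac{\eta\gamma}2\int(\bar t^{\,2}|G_x|^2+|G_v|^2)\,\mathrm d\mu_t$. For $t>1$, the log-Sobolev inequality and $S_1\preceq5I$ bound the total dissipation below by $c_0\gamma\mathcal E_t$. This proves (4). □

### A.3 Proof of Lemma 2

*Proof.* **Step 1: summing the small divisors.** Set $N=\Lambda/(2\gamma)$ and $\beta=\Lambda N$. By (3), $\beta\le1$. If $1\le q\le N$, then $(q\gamma)^2\le\Lambda^2/4$, so (2) implies
$$\|q\alpha\|_{\mathbb Z}\ge\beta/q.\tag{12}$$
For integers $n,m$, let $\lambda_{nm}=(\Lambda^2+(n+m\alpha)^2)^{-1}$. We claim that, for every $M\ge1$,
$$\sum_{1\le|m|\le M}\sum_{n\in\mathbb Z}\lambda_{nm}+\sum_{1\le|n|\le M}\sum_{m\in\mathbb Z}\lambda_{nm}\le\frac{CM^2}{\beta^2}.\tag{13}$$
By symmetry, it suffices to consider $m>0$ in the first sum.

Suppose $M\le N$. By (12), the numbers $n+m\alpha$ with $0\le m\le M$ are $\beta/M$-separated, and the pair $(n,m)=(0,0)$ gives zero. The sum over $m>0$ is therefore at most $2\sum_{j\ge1}(j\beta/M)^{-2}$.

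Suppose $M>N$. Cover $[1,M]$ by at most $2M/N$ intervals of length $N$. When $m$ ranges over one interval, (12) and (3) show that the numbers $n+m\alpha$ are separated by $\min\{1,\Lambda\}\ge\Lambda/2$. Each interval thus contributes at most $C/\Lambda^2$. The total is at most $CM/(N\Lambda^2)\le CM^2/\beta^2$.

In the second sum, the terms with $1\le|m|\le2M$ are covered by the bound just proved. Those with $m=0$ contribute at most $4$. For $|m|>2M$ we have $|n+m\alpha|\ge|m|/2$, so these terms contribute at most $C$. This proves (13).

**Step 2: estimating the corrector.** Fix $(z,z')$ and $|a|\le2$. Define on the torus $(\mathbb R/2\pi\mathbb Z)^2$ the function
$$f(\theta_1,\theta_2)=\partial^a_{z,z'}\big[K(x\cos\theta_1+v\sin\theta_1,\ y\cos\theta_2+w\sin\theta_2)\big].$$
For $0\le j\le3$, the chain rule gives
$$\|\partial_1^jf\|_\infty\le C\kappa R^j,\qquad\|\partial_2^jf\|_\infty\le C\kappa R'^j.\tag{14}$$
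By (5), $\partial^a\chi=\alpha I_2-I_1$, where $I_k=\int_0^\infty e^{-\Lambda t}\,\partial_kf(t,\alpha t)\,\mathrm dt$. Integration by parts gives $|I_1+\alpha I_2|\le2\|f\|_\infty$. Consequently,
$$|\partial^a\chi|\le2\min\{|I_1|,\alpha|I_2|\}+C\kappa.\tag{15}$$

The bound $|I_2|\le C\kappa R'/\Lambda$ follows directly from (14). For the other bound, expand in Fourier series:
$$I_2=\sum_{n,m}\frac{\mathrm im\,\widehat f_{nm}}{\Lambda-\mathrm i(n+m\alpha)}.$$
By Parseval's identity and (14), the coefficients $\widehat f_{nm}$ with $M\le|m|<2M$ have $\ell^2$ norm at most $C\kappa\min\{1,(R'/M)^3\}$. The Cauchy–Schwarz inequality and (13) then give
$$|I_2|\le\frac{C\kappa}\beta\sum_{M=1,2,4,\dots}M^2\min\{1,(R'/M)^3\}\le\frac{C\kappa R'^2}\beta.$$
The same two bounds hold for $I_1$ with $R$ in place of $R'$, using the second sum in (13).

Finally, $1/\beta=2\gamma/\Lambda^2$. By (3), the minimum in (6) is at least $1/2$, so it absorbs the last term of (15). □

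### A.4 Proof of Thm. 1

*Proof.* Let $\kappa\le\varepsilon\Lambda$, where $\varepsilon\le1/2$ will be chosen small. Then $\kappa\le1$, and Lemma 2 gives, for $|a|\le2$,
$$|\partial^a\chi|\le C\varepsilon R_{\min},\qquad\Lambda\,|\partial^a\chi|\le C\varepsilon\gamma RR'.\tag{16}$$
First assume that the initial laws are regular. Itô's formula and the stationarity of $\mu^\star,\nu^\star$ give
$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\langle\chi\rangle_t={}&\langle\mathcal T\chi\rangle_t+\gamma\langle\mathcal O_v\chi+\mathcal O_w\chi\rangle_t-\langle\nabla U_x\cdot\nabla_v\chi+\alpha\nabla U_y\cdot\nabla_w\chi\rangle_t\\&-\iint\nabla\phi_t^x\cdot\nabla_v\chi\ \mathrm d\mu_t\,\mathrm d(\nu_t-\nu^\star)-\alpha\iint\nabla\phi_t^y\cdot\nabla_w\chi\ \mathrm d(\mu_t-\mu^\star)\,\mathrm d\nu_t.\end{aligned}$$
We estimate the five terms using (8) and (16).

- The first equals $-\langle P\rangle_t+\Lambda\langle\chi\rangle_t$, and $\Lambda|\langle\chi\rangle_t|\le C\varepsilon\gamma H_t$.
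- In the second, $|\mathcal O_v\chi|+|\mathcal O_w\chi|\le C\varepsilon R_{\min}\max\{R,R'\}=C\varepsilon RR'$. This term is at most $C\varepsilon\gamma H_t$.
- The third is at most $C\varepsilon\gamma(\kappa/\Lambda)H_t$, since $|\nabla U_x|,|\nabla U_y|\le C\kappa$.
- The fourth is at most $C\varepsilon\gamma\Lambda^{-1}\|\nabla\phi_t^x\|_\infty\big(\int R\,\mathrm d\mu_t\big)\sqrt{H_t}$. By (9), this is at most $C\varepsilon\gamma(\kappa/\Lambda)H_t$. The fifth is symmetric.

Set $\mathcal V_t=\mathcal E_t+\langle\chi\rangle_t$. Adding (4) cancels $\langle P\rangle_t$ and leaves
$$\frac{\mathrm d}{\mathrm dt}\mathcal V_t\le\big(-c_0\mathbf 1_{\{t>1\}}+C\varepsilon\big)\gamma\,\mathcal E_t.$$
Also $|\langle\chi\rangle_t|\le C\varepsilon H_t$. For small $\varepsilon$ we therefore have $\frac12\mathcal E_t\le\mathcal V_t\le2\mathcal E_t$ and $C\varepsilon\le c_0/2$. Grönwall's inequality and $\mathcal E_0=H_0$ give $H_t\le Ce^{-c\gamma t}H_0$.

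For general initial laws, truncate and mollify their densities. This gives regular laws that converge in $W_1$ and whose relative entropies converge. The coefficients of (1) are Lipschitz, so the solutions converge in $W_1$ at each time. Lower semicontinuity of relative entropy passes the bound to the limit.

It remains to bound NI. The best responses are $\widehat\rho\propto e^{-\phi_t^x}\rho^\star$ and $\widehat\sigma\propto e^{-\phi_t^y}\sigma^\star$, and the Gibbs variational formula gives $\mathrm{NI}=D_{\mathrm{KL}}(\rho_t\mid\widehat\rho)+D_{\mathrm{KL}}(\sigma_t\mid\widehat\sigma)$. By Hoeffding's lemma,
$$D_{\mathrm{KL}}(\rho_t\mid\widehat\rho)\le D_{\mathrm{KL}}(\rho_t\mid\rho^\star)+\int\phi_t^x\,\mathrm d(\rho_t-\rho^\star)+\tfrac12\|\phi_t^x\|_\infty^2.$$
The middle terms of the two players cancel. Pinsker's inequality and data processing yield $\mathrm{NI}\le(1+\kappa^2)H_t\le2H_t$. □

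## B PROOFS FOR THE INSTABILITY THEOREM

### B.1 Auxiliary lemmas

**Lemma 3 (Weakly damped oscillator).** *Let $\omega,\varpi$ lie in a compact subset of $(0,\infty)$, and let $Z=(X,V)$ solve*
$$\mathrm dX=\omega V\,\mathrm dt,\qquad\mathrm dV=-(\varpi^2/\omega)X\,\mathrm dt-\gamma V\,\mathrm dt+\sqrt{2\gamma}\,\mathrm d\mathcal B.$$
*The propagator of the drift is bounded uniformly in $t\ge0$ and $\gamma$. Moreover, for $n\ge2$ and $T>0$,*
$$\mathbb E\sup_{t\le T/\gamma}|Z_t|^n\le C_{n,T}\,(1+\mathbb E|Z_0|^n).$$

*Proof.* Use the norm $((\varpi/\omega)^2|x|^2+|v|^2)^{1/2}$. In this norm, the drift matrix $A$ satisfies $\|e^{tA}\|\le1$ and $\|e^{-tA}\|\le e^{\gamma t}$ for $t\ge0$. The process $e^{-tA}Z_t-Z_0$ is a Gaussian martingale with variance at most $CTe^{2T}$ at time $T/\gamma$. Doob's inequality concludes the proof. □

Next consider games of the form
$$K(x,y)=U_x(x)-U_y(y)+b\,f(x)g(y),\tag{17}$$
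where all four functions belong to $C_b^\infty$. Assume that $f$ and $g$ have mean zero under $\rho^\star\propto e^{-U_x}\mathcal N_{d_x}$ and $\sigma^\star\propto e^{-U_y}\mathcal N_{d_y}$, respectively. These laws are then the equilibrium. For the stationary solution of (1), define
$$C_f(t)=\mathbb E[f(X_0)f(X_t)],\qquad\widehat C_f(s)=\int_0^\infty e^{-st}C_f(t)\,\mathrm dt,\qquad\Theta_f(s)=s\widehat C_f(s)-C_f(0).$$
Define $C_g$ and $\Theta_g$ likewise.

**Lemma 4 (Instability criterion).** *If $1+b^2\Theta_f(s)\Theta_g(s)$ has a zero with $\operatorname{Re}s>0$, the equilibrium of (17) is unstable.*

Spectral criteria for the stability of McKean–Vlasov equations appear in Cormier (2022). The passage from a growing mode to nonlinear instability follows the bootstrap idea of Guo & Strauss (1995).

*Proof.* Constants in this proof may depend on $K$ and $\gamma$.

**Step 1: the response of one player.** Run a player of frequency $\omega$ in stationarity on the whole time axis. Let $\zeta$ be a bounded, integrable, deterministic input on $(-\infty,t]$, with $\|\zeta\|_2\le1$. Adding the force $-\omega\zeta(r)\nabla f(X_r)$ changes the path law by the Girsanov density $\mathcal Z_t=\exp(\mathcal M_t-\frac12[\mathcal M]_t)$, where
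$$\mathcal M_t=-\frac\omega{\sqrt{2\gamma}}\int_{-\infty}^t\zeta(r)\,\nabla f(X_r)\cdot\mathrm d\mathcal B_r.$$
Since $\mathrm d[\mathcal M]_r\le C\zeta(r)^2\,\mathrm dr$, we have $\mathbb E(\mathcal Z_r-1)^2\le C\|\zeta\|_2^2$ for $r\le t$. This also bounds the relative entropy of the forced law. The identity $\mathcal Z_t-1-\mathcal M_t=\int(\mathcal Z_r-1)\,\mathrm d\mathcal M_r$ then gives $\mathbb E|\mathcal Z_t-1-\mathcal M_t|\le C\|\zeta\|_2^2$.

Let $\mathsf P_t$ be the unforced semigroup. The martingale $r\mapsto\mathsf P_{t-r}f(X_r,V_r)$ has differential $\sqrt{2\gamma}\,\nabla_v\mathsf P_{t-r}f\cdot\mathrm d\mathcal B_r$. The Itô isometry and Gaussian integration by parts in $v$ yield
$$\mathbb E[\mathcal M_tf(X_t)]=-\int_{-\infty}^t\zeta(r)\,\mathbb E\big[\omega V_r\cdot\nabla f(X_r)\,f(X_t)\big]\,\mathrm dr=\int_{-\infty}^tC_f'(t-r)\,\zeta(r)\,\mathrm dr.$$
This is the fluctuation–dissipation identity, and its middle expression shows that $C_f'$ is bounded. The forced mean of $f$ is therefore
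$$\mathbb E[\mathcal Z_tf(X_t)]=\int_{-\infty}^tC_f'(t-r)\,\zeta(r)\,\mathrm dr+O(\|\zeta\|_2^2).\tag{18}$$

**Step 2: closing the loop.** In (1), put $\mathbf m=(m_1,m_2)=(\int f\,\mathrm d\rho_t,\int g\,\mathrm d\sigma_t)$. The players' inputs are $bm_2$ and $-bm_1$. The corresponding kernel is
$$\mathsf k(t)=b\begin{pmatrix}0&C_f'(t)\\-C_g'(t)&0\end{pmatrix},\qquad\det(I-\widehat{\mathsf k}(s))=1+b^2\Theta_f(s)\Theta_g(s).$$
Since $\mathsf k$ is bounded, the real parts of the zeros are bounded above. Choose a zero $s_0$ whose real part $\lambda>0$ exceeds half their supremum. Choose a unit vector $\xi\in\ker(I-\widehat{\mathsf k}(s_0))$ with $|\operatorname{Re}\xi|\ge1/2$. Then $\bar{\mathbf m}(t)=\varepsilon\operatorname{Re}(\xi e^{s_0t})$ solves
$$\bar{\mathbf m}(t)=\int_{-\infty}^t\mathsf k(t-r)\,\bar{\mathbf m}(r)\,\mathrm dr.$$

Force the players with $b\bar m_2$ and $-b\bar m_1$ on $(-\infty,0)$, and start (1) from the resulting laws. Step 1 gives $H_0\le C\varepsilon^2$. Extend $\mathbf m$ by $\bar{\mathbf m}$ to negative times. By (18), the difference $\mathbf e=\mathbf m-\bar{\mathbf m}$ satisfies
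$$\mathbf e(t)=\int_0^t\mathsf k(t-r)\,\mathbf e(r)\,\mathrm dr+O\Big(\int_{-\infty}^t|\mathbf m(r)|^2\,\mathrm dr\Big),\qquad t\ge0,$$
as long as the last integral is small.

The Paley–Wiener theorem (Gripenberg et al., 1990, Ch. 2) states that an integrable matrix kernel $k$ has an integrable resolvent if $\det(I-\widehat k)\neq0$ on $\operatorname{Re}s\ge0$. It applies to $e^{-2\lambda t}\mathsf k(t)$. Hence, for a small fixed $r_1>0$,
$$|\mathbf e(t)|\le C\varepsilon^2e^{2\lambda t}\le\tfrac14\varepsilon e^{\lambda t}$$
on any interval $[0,T]$ on which $|\mathbf m(t)|\le2\varepsilon e^{\lambda t}$ and $\varepsilon e^{\lambda t}\le r_1$. Since $|\mathbf e(0)|\le C\varepsilon^2$, continuity shows that this estimate holds until $\varepsilon e^{\lambda T}=r_1$.

Let $T\to\infty$ along times with $T\operatorname{Im}s_0\in2\pi\mathbb Z$, and set $\varepsilon=r_1e^{-\lambda T}$. Then $H_0\to0$ and $|\mathbf m(T)|\ge r_1/4$. Pinsker's inequality gives $H_T\ge cr_1^2$. □

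### B.2 Proof of Thm. 2

*Proof.* Constants may now depend on $\alpha$. We first use polynomial data, marked by $\circ$, and then truncate them.

For (i), write $\alpha=p/q$. Let $\mathsf h_n$ be the Hermite polynomials, normalized in $L^2(\mathcal N_1)$, and take
$$\Omega=p,\qquad U_x^\circ=U_y^\circ=0,\qquad f^\circ=\mathsf h_p(x_1),\qquad g^\circ=\mathsf h_q(y_1).$$
For (ii), take $\Omega=\sqrt\gamma$, $f^\circ=x_1x_2$, $g^\circ=y_1y_2$, and
$$U_x^\circ=\tfrac12\big((1+\Omega)^2-1\big)x_1^2,\qquad U_y^\circ=\tfrac12\big((1+\Omega/\alpha)^2-1\big)y_1^2.$$
In (ii), the coordinates $x_1,x_2,y_1,y_2$ have frequencies $1+\Omega$, $1$, $\alpha+\Omega$, $\alpha$. In both cases, $\gamma/\Omega\to0$ as $\gamma\to0$.

**Step 1: Gaussian correlations.** A stationary coordinate of frequency $\varpi$ has autocorrelation $e^{-\gamma t/2}\cos\varpi t+O(\gamma)$, uniformly in $t\ge0$. In case (i), Mehler's formula gives
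$$C_f^\circ(t)=e^{-p\gamma t/2}\cos^pt+o(1),\qquad C_g^\circ(t)=e^{-q\gamma t/2}\cos^q(\alpha t)+o(1).$$
In case (ii), independence of the coordinates gives $e^{-\gamma t}\cos((\omega+\Omega)t)\cos(\omega t)+o(1)$, with $\omega=1$ for $C_f^\circ$ and $\omega=\alpha$ for $C_g^\circ$. All errors are uniform in $t$.

Expand the cosines into exponentials. Each frequency other than $\Omega$ is at distance at least $2\sqrt\gamma$ from $\Omega$. Hence, uniformly on the disc $|\zeta-1|\le1/2$,
$$\gamma\,\widehat C_f^\circ(\mathrm i\Omega+\gamma\zeta)\to\frac{A_f}{\zeta+a_f},\qquad\gamma\,\widehat C_g^\circ(\mathrm i\Omega+\gamma\zeta)\to\frac{A_g}{\zeta+a_g}.\tag{19}$$
In case (i), $(A_f,a_f)=(2^{-p},p/2)$ and $(A_g,a_g)=(2^{-q},q/2)$. In case (ii), both pairs equal $(1/4,1)$.

**Step 2: truncation.** Let $\vartheta_M$ be a smooth, compactly supported cutoff with values in $[0,1]$ that equals one on the ball of radius $M$. Set $U_x=\vartheta_MU_x^\circ$, and let $f$ be $\vartheta_Mf^\circ$ minus its $\rho^\star$-mean. Define $U_y$ and $g$ likewise.

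As $\gamma\to0$, the truncated and untruncated stationary laws both converge in total variation to the standard Gaussian. Couple their initial points to agree with probability $1-o(1)$, and use the same noise. The paths then agree until the position leaves the ball. By Lemma 3, this happens before time $T/\gamma$ with probability at most $C_T/M^2$.

Since $0\le U_x\le U_x^\circ$, the observables have stationary fourth moments bounded uniformly in $M$ and $\gamma$. Hölder's inequality, applied to both the means and the products, gives
$$\lim_{M\to\infty}\limsup_{\gamma\to0}\sup_{t\le T/\gamma}|C_f(t)-C_f^\circ(t)|=0\qquad\text{for every }T.$$
Times $t>T/\gamma$ contribute at most $Ce^{-T/2}$ to the scaled transforms in (19). The same argument applies to $g$. Thus the truncated transforms approximate the limits in (19) to any prescribed accuracy, once $M$ is large and then $\gamma$ is small.

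**Step 3: a growing mode.** In (17), take $b=k\gamma/\Omega$, where $k^2=(1+a_f)(1+a_g)/(A_fA_g)$. At $s=\mathrm i\Omega+\gamma\zeta$, we have $b\Theta_f(s)=\mathrm ik\gamma\widehat C_f(s)+o(1)$, and similarly for $g$. Therefore $1+b^2\Theta_f\Theta_g$ is uniformly close on the disc to
$$1-\frac{(1+a_f)(1+a_g)}{(\zeta+a_f)(\zeta+a_g)}.$$
The only zero of this function in the closed disc is $\zeta=1$. Fix $M$ sufficiently large. For all small $\gamma$, Rouché's theorem gives a zero of $1+b^2\Theta_f\Theta_g$ with $\operatorname{Re}s>\gamma/2$, and Lemma 4 gives instability.

Since $M$ is fixed, $\kappa=O(\gamma)$ in case (i) and $\kappa=O(\sqrt\gamma)$ in case (ii). □

## C PROOFS FOR THE CRITICAL EXPONENTS

### C.1 Proof of Cor. 1

*Proof.* Thm. 1 gives $\kappa_c\ge c\Lambda$, and Thm. 2 gives the upper bounds. This proves (ii) and the rational case of (i).

Let $\alpha$ be irrational and fix $Q$. In (2), the terms with $q\ge Q$ are at least $Q\gamma$, and the others are at least $c_{\alpha,Q}\sqrt\gamma$. Thus $\Lambda/\gamma\to\infty$.

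If $\ell>\ell_\alpha$, then $\|q\alpha\|_{\mathbb Z}\ge c_{\alpha,\ell}\,q^{1-\ell}$ for all $q$. Splitting the minimum in (2) at $q=\gamma^{-1/\ell}$ gives
$$\Lambda\ge c_{\alpha,\ell}\,\gamma^{1-1/\ell}.\tag{20}$$
By the Borel–Cantelli lemma, $\ell_\alpha=2$ for almost every $\alpha$, which proves (iii). The last assertion holds because quadratic irrationals are badly approximable, by Liouville's theorem. □

### C.2 Proof of Thm. 3

*Proof.* Admissibility follows from Thm. 1 and (20), or from $\Lambda\ge\gamma$ when $\ell_\alpha=\infty$.

Now let $0<a<1-1/\ell_\alpha$. Choose $1<\ell<\ell_\alpha$ and $\delta>0$ with $a<1-1/\ell-2\delta$. We use only two coordinates of each player and start the others in equilibrium. Identify $\mathbb R^2$ with $\mathbb C$, and write $\theta(x)$ for the polar angle, so that $\nabla\theta(x)=\mathrm ix/|x|^2$.

**Step 1: the game.** Let $q\to\infty$ along integers with $|q\alpha-p|\le q^{1-\ell}$ for some $p\in\mathbb N$. Set
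$$\gamma=q^{-\ell},\qquad M=\gamma^{-\delta},\qquad\varpi=\frac{q\alpha}p,\qquad b=\gamma qM^2,\qquad r_x=M\sqrt{\frac{pq}\varpi},\qquad r_y=Mq\sqrt\alpha.$$
Then $|\varpi^2-1|\le C\gamma$ and $r_x\asymp r_y\asymp Mq$.

Let $\psi(x,y)\in(-\pi,\pi]$ represent $p\theta(x)-q\theta(y)$ modulo $2\pi$. Let $\vartheta$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. Define
$$K(x,y)=\vartheta\Big(\frac{|x|-r_x}M\Big)\,\vartheta\Big(\frac{|y|-r_y}M\Big)\,\vartheta(\psi)\,\Big[\frac{\varpi^2-1}2\big(|x|^2-r_x^2\big)-b\psi\Big].$$
For large $q$, this function is smooth and compactly supported. On its support, the derivatives of $\psi$ of order $j\ge1$ are $O(q(Mq)^{-j})$, and $\big||x|^2-r_x^2\big|\le CqM^2$. Hence, for large $q$,
$$\kappa\le C\gamma qM^2=C\gamma^{1-1/\ell-2\delta}\le\gamma^a.$$

**Step 2: a locked orbit.** Where all three cutoffs equal one, each player's force does not depend on the opponent:
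$$\nabla_xK=(\varpi^2-1)x-bp\,\nabla\theta(x),\qquad\nabla_yK=bq\,\nabla\theta(y).\tag{21}$$
With these forces and no noise, (1) becomes
$$\ddot x+\gamma\dot x+\varpi^2x=bp\,\nabla\theta(x),\qquad\ddot y+\gamma\dot y+\alpha^2y=\alpha^2bq\,\nabla\theta(y).$$
By the choice of radii, $\bar x_t=r_xe^{\mathrm i\varpi t}$ and $\bar y_t=r_ye^{\mathrm i\alpha t}$ solve these equations. Denote their phase trajectories by $\bar z_t$ and $\bar z_t'$.

Since $p\varpi=q\alpha$, we have $\psi(\bar x_t,\bar y_t)=0$ for all $t$. Thus there is $c_1>0$ such that (21) holds whenever $|x-\bar x_t|\le c_1M$ and $|y-\bar y_t|\le c_1M$. On these balls, the fields $bp\nabla\theta$ and $bq\nabla\theta$ have Lipschitz constant at most $Cbq/(Mq)^2=C\gamma$.

**Step 3: the clouds stay locked.** Fix $T>0$. Start (1) from Gaussians with identity covariance, centered at $\bar z_0$ and $\bar z_0'$. Write $Z_t=(X_t,V_t)$ and $Z_t'=(Y_t,W_t)$.

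Let $\Xi_t$ be the oscillator of Lemma 3 with parameters $(1,\varpi)$, noise $\mathcal B^x$, and initial value $Z_0-\bar z_0$. Define $\Xi_t'$ likewise for the $y$-player, with parameters $(\alpha,\alpha)$. By Lemma 3 with $n>2/\delta$, the events
$$\mathcal A=\Big\{\sup_{t\le T/\gamma}|\Xi_t|\le\sqrt M\Big\},\qquad\mathcal A'=\Big\{\sup_{t\le T/\gamma}|\Xi_t'|\le\sqrt M\Big\}$$
each have probability at least $1-\gamma$ for large $q$. Put
$$D(t)=\operatorname*{ess\,sup}_{\mathcal A}|Z_t-\bar z_t-\Xi_t|+\operatorname*{ess\,sup}_{\mathcal A'}|Z_t'-\bar z_t'-\Xi_t'|.$$
Each difference solves a noiseless oscillator equation with bounded forcing and zero initial value. Hence $D$ is continuous and $D(0)=0$.

Suppose $t\le T/\gamma$ and $D+\sqrt M\le c_1M$ on $[0,t]$. Each player then has mass at least $1-\gamma$ in its ball throughout this interval. On $\mathcal A$ and $\mathcal A'$, respectively, the mean-field forces therefore differ from (21) by at most $C\gamma\kappa\le C\gamma$. Variation of constants and the Lipschitz bound of Step 2 give
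$$D(t)\le C\gamma\int_0^t\big(D(r)+\sqrt M\big)\,\mathrm dr.$$
By Grönwall's inequality, $D(t)+\sqrt M\le e^{CT}\sqrt M$. For large $q$, this is less than $c_1M/2$. By continuity, the bound holds up to time $T/\gamma$.

**Step 4: no uniform relaxation.** At time $T/\gamma$, at least half of the $x$-player's mass satisfies $|x|\ge r_x/2$. By (9), $H_{T/\gamma}\ge c(Mq)^2$ for large $q$. On the other hand, $H_0\le C(Mq)^2$, because $\mu^\star,\nu^\star$ have densities in $[e^{-2},e^2]$ relative to the standard Gaussians.

These two constants do not depend on $T$. Thus there is $c_2>0$ such that, for every $T$ and arbitrarily small $\gamma$, some game with $\kappa\le\gamma^a$ has a solution with $H_{T/\gamma}\ge c_2H_0>0$. Admissibility would require $c_2\le Ae^{-\lambda T}$ for every $T$, which is impossible. □
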